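# ON THE NUMBER OF OBSERVATIONS LOST BY ADAPTING TO A SET OF SHAPES

Claude

*Autonomous unpublished manuscript*

The inequality of Klaassen and van Zwet bounds the variance of an equivariant estimator of a centre of symmetry by a quantity that depends on the estimator itself. We derive from it a second order bound that does not. Let $\gamma$ be the curvature of the error density and $\kappa_1\le\kappa_2\le\cdots$ the min-max values of an explicit quadratic form attached to it. For every sequence of equivariant estimators, the symmetric densities with finite Fisher information at which the upper limit of the deficiency is below $\gamma^2+\kappa_1+\cdots+\kappa_k$ have $k$-dimensional Hausdorff measure zero in the Hellinger metric. The bound is sharp near every positive density that has a finite moment of some positive order and a score function with three bounded continuous derivatives. Adapting to $k$ dimensions of shape thus costs $(k-1)(k+2)$ observations near the normal density and $\frac15+\frac34(k-1)$ near the logistic. Near the Cauchy density, an infinite-dimensional cube of shapes costs at most $\frac52+\varepsilon$.

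MATHEMATICS SUBJECT CLASSIFICATION: 62F12, 62F35, 62G20.

KEY WORDS & PHRASES: adaptation, deficiency, score function, Hausdorff dimension, superefficiency.

## 1. A BOUND FOR THE DEFICIENCY.

Suppose that $X_1,X_2,\ldots$ are independent observations from a density $\eta(\cdot-\theta)$. The shape $\eta$ belongs to the class $H$ of even, absolutely continuous densities with finite Fisher information. Put $U_\eta=\{\eta>0\}$, and let $\tau_\eta=-\eta'/\eta$ on $U_\eta$ and $\tau_\eta=0$ elsewhere. We write $\langle\cdot,\cdot\rangle_\eta$ and $\|\cdot\|_\eta$ for the inner product and norm of $L^2(\eta)$, so that the information is $I_\eta=\|\tau_\eta\|_\eta^2$. The class $H$ carries the Hellinger metric $\rho(\eta,\zeta)=\{\int(\sqrt\eta-\sqrt\zeta)^2\}^{1/2}$, and $\mathcal H^s$ denotes $s$-dimensional Hausdorff measure.

Let $T_N=T_N(X_1,\ldots,X_N)$, $N=1,2,\ldots$, be location equivariant estimators of $\theta$. Their variances $\sigma^2_\eta(T_N)$ do not depend on $\theta$, and we take $\theta=0$ throughout. Define

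$$d_N(\eta)=N\{NI_\eta\,\sigma^2_\eta(T_N)-1\}\in[0,\infty].\tag{1.1}$$

When it stays bounded, $d_N$ is asymptotically the number of observations that $T_N$ wastes in comparison with the Cramér-Rao bound. This is the deficiency of Hodges and Lehmann (1970). We shall work with its logarithmic average

$$d(\eta)=\inf_{n_0}\ \limsup_{N\to\infty}\frac1{\log N}\sum_{n=n_0}^N\frac{d_n(\eta)}n .\tag{1.2}$$

Since $d\le\limsup d_N$, a lower bound for $d$ is also one for $\limsup d_N$.

Klaassen (1981) and Klaassen and van Zwet (1984) associate with $T_N$ the random function

$$J_N(x)=2^{-N}\sum_{i=1}^N\ \sum_{u\in\{-1,1\}^N}u_i\,T_N(u_1X_1,\ldots,u_ix,\ldots,u_NX_N),$$

where $x$ takes the place of $X_i$. By (3.9) and (2.7) of the latter paper, if $E_\eta T_N^2<\infty$, then

$$I_\eta\,E_\eta\|J_N-\tau_\eta/I_\eta\|^2_\eta\le d_N(\eta)/N,\tag{1.3}$$

$$E_\eta\langle J_N,\tau_\eta\rangle_\eta=E_\eta\, T_N\sum_{i=1}^N\tau_\eta(X_i)=1 .\tag{1.4}$$

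As these authors point out, a drawback of (1.3) is that $J_N$ depends on $T_N$. They explain that the error of $J_N$ should reflect the size of the class of shapes on which $T_N$ performs well. Our aim is to turn this into an exact statement: how large can that class be if only a given number of observations may be wasted?

A heuristic argument suggests the answer. Suppose that $\log\eta$ is known up to a term $tg$, where $g$ is even with mean zero and variance one. Estimating $t$ produces an error of variance $1/N$, which enters the score function multiplied by $g'$. The component of $g'$ along $\tau_\eta$ is harmless, because an estimating equation may be multiplied by a constant. The number of observations lost should therefore be

$$Q_\eta(g)=I_\eta^{-1}\min_{c\in\mathbb R}\|g'-c\tau_\eta\|_\eta^2 .\tag{1.5}$$

The cheapest directions in which to adapt should then be the first eigenfunctions of this form.

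Let $\mathcal D_\eta$ be the space of even, locally absolutely continuous functions $g$ on $U_\eta$ with $\|g\|_\eta+\|g'\|_\eta<\infty$. For $j=0,1,\ldots$ define

$$\kappa_j(\eta)=\inf_{\substack{V\subset\mathcal D_\eta\\ \dim V=j+1}}\ \max_{0\ne g\in V}\frac{Q_\eta(g)}{\|g\|^2_\eta},\qquad \kappa_\infty(\eta)=\lim_{j\to\infty}\kappa_j(\eta).\tag{1.6}$$

The value $\kappa_0=0$ corresponds to the constants. Put $\Lambda_\eta(0)=0$ and

$$\Lambda_\eta(k)=\kappa_1(\eta)+\cdots+\kappa_k(\eta),\tag{1.7}$$

and extend $\Lambda_\eta$ to $[0,\infty)$ by linear interpolation.

There is also a loss that occurs when $\eta$ is known. Let $\mathcal G$ be the space of even $C^\infty$ functions with compact support, and set

$$\gamma_\eta=I_\eta^{-1}\sup\big\{|\langle\tau_\eta,\tau_\eta g-g'\rangle_\eta|:\ g\in\mathcal G+\mathbb R,\ \langle g,1\rangle_\eta=0,\ \|g\|_\eta\le1\big\}\in[0,\infty].\tag{1.8}$$

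We call $\eta\in H$ *regular* if it is positive, $\tau_\eta$ has bounded continuous derivatives of orders 1, 2 and 3, and $\int|x|^a\eta(x)\,dx<\infty$ for some $a>0$. For regular $\eta$, integration by parts gives $\gamma^2_\eta=\sigma^2_\eta(\tau_\eta'(X_1))/I_\eta^2$, so that $\gamma_\eta$ is the curvature of Efron (1975). The first theorem does not require regularity.

**THEOREM 1.1.** *For every sequence of location equivariant estimators and every $s>0$, the set*

$$Z_s=\{\eta\in H:\ d(\eta)<\gamma_\eta^2+\Lambda_\eta(s)\}\tag{1.9}$$

*satisfies $\mathcal H^s(Z_s)=0$.*

Nothing is assumed about the estimators beyond equivariance, and no parametric family of shapes is specified. The shapes may have zeros, several modes or arbitrarily heavy tails.

The bound is sharp. For regular $\eta_0$, let $H_\delta(\eta_0)$ be the set of $\eta\in H$ with

$$\sup|\eta/\eta_0-1|+\|\tau_\eta-\tau_{\eta_0}\|_{\eta_0}\le\delta .$$

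This is the sense in which we speak of shapes near $\eta_0$.

**THEOREM 1.2.** *If $\eta_0$ is regular and $s>0$, then*

$$\lim_{\delta\downarrow0}\ \inf_{A}\ \inf_{(T_N)}\ \sup_{\eta\in A}d(\eta)=\gamma_{\eta_0}^2+\Lambda_{\eta_0}(s),\tag{1.10}$$

*where $A$ ranges over the subsets of $H_\delta(\eta_0)$ with $\mathcal H^s(A)>0$ and $(T_N)$ over the sequences of location equivariant estimators. For integer $s$, the same holds with $\limsup d_N(\eta)$ in place of $d(\eta)$.*

The only facts about $T_N$ used to prove theorem 1.1 are (1.3) and (1.4). These two relations therefore capture the whole cost (1.10), and no refinement of them can raise it.

If $\kappa_\infty(\eta)>0$, then $\Lambda_\eta(k)\to\infty$, and hence

$$\{\eta\in H:\ d(\eta)<\infty,\ \kappa_\infty(\eta)>0\}\subset\bigcup_{k=1}^\infty Z_k .\tag{1.11}$$

A set of finite Hausdorff dimension has finite topological dimension, and the Hilbert cube $[0,1]^{\mathbb N}$ is not a countable union of finite-dimensional sets (Hurewicz and Wallman (1941), chapters VII and IV). Thus no sequence of equivariant estimators has bounded deficiency at every point of a Hilbert cube of shapes with $\kappa_\infty>0$. The last restriction cannot be removed.

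**THEOREM 1.3.** *Let $\eta_0$ be regular with $\kappa_\infty(\eta_0)=0$, and let $\delta,\varepsilon>0$. There exist a set $A\subset H_\delta(\eta_0)$ homeomorphic to $[0,1]^{\mathbb N}$ and location equivariant estimators $T_N$ such that*

$$\limsup_{N\to\infty}\ \sup_{\eta\in A}d_N(\eta)\le\gamma^2_{\eta_0}+\varepsilon .$$

The estimators in theorems 1.2 and 1.3 are designed for the set $A$, and we do not claim that they are efficient outside it.

To first order there is no loss at any $\eta\in H$, if performance is judged by the limit distribution (Stone (1975)). Klaassen (1987) showed in general that locally asymptotically linear estimation entails consistent estimation of the influence function. Gupta, Lee and Price (2023) give finite sample upper bounds for the present model. At second order, Albers (1979) found finite deficiencies for rank tests that adapt within a given one-parameter family. For a given smooth parametric family, the loss of an efficient estimator splits into a curvature term and a term due to the nuisance parameter (cf. Amari (1985)). Formula (2.18) below is of this known type. Dalalyan, Golubev and Tsybakov (2006) obtained the exact second order minimax risk for a shift in Gaussian white noise over Sobolev classes. These second order results concern a class fixed in advance. Also, a minimax bound does not by itself restrict the set of fixed shapes at which one can do better (cf. Brown, Low and Zhao (1997)).

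The closest relatives of theorem 1.1 are the results of Rissanen (1984) and Barron and Hengartner (1998). They show that in a $k$-parameter model the set of superefficiency for code length or Kullback-Leibler loss is Lebesgue null. We borrow their device of summing risks over the sample size to obtain a mutual information. Wu and Verdú (2011) relate Bayes risk to fractal dimension in Gaussian noise in a similar way. The new step here is the passage from the variance of a location estimator to Kullback-Leibler loss, with the exact constant and on all of $H$. It rests on lemma 2.1, which bounds an entropy by means of Poincaré inequalities for both densities involved. Bobkov and Ledoux (1997) bound an entropy by means of one Poincaré inequality, but need a bounded logarithmic derivative, which is not available here.

Section 2 contains the proofs. In section 3 the bound is evaluated for some familiar shapes.

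## 2. PROOFS OF THE THEOREMS.

We omit the subscript $\eta$ where possible, and a subscript $0$ on $I,U,\tau,\beta,\gamma,Q,\Lambda,\mathcal D$, a norm or an inner product refers to $\eta_0$. Put $\beta=\tau/\sqrt I$, so that $IQ(g)=\|g'\|^2-\langle g',\beta\rangle^2$.

**The form $Q$.** The functions in $\mathcal G$ with support in $U_\eta$ are dense in $\mathcal D_\eta$ for the norm $\|g\|+\|g'\|$. To see this, first truncate $g$. Then multiply it by $\chi_\delta=\min\{(\eta/\delta-1)_+,1\}$, which has compact support in $U_\eta$ and satisfies $\|\chi_\delta'\|^2\le4\int_{\{\eta\le2\delta\}}\tau^2\eta\to0$ as $\delta\downarrow0$. Finally, mollify.

Choose a smooth $b$ with compact support in $U_\eta$ and $\|b-\beta\|\le\frac12$. Since $\langle g',b\rangle=\langle g,\tau b-b'\rangle$, we have $|\langle g',\beta\rangle|\le\frac12\|g'\|+\|\tau b-b'\|\,\|g\|$. Hence

$$\|g'\|^2\le C_\eta\{Q(g)+\|g\|^2\},\qquad g\in\mathcal D_\eta .\tag{2.1}$$

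It follows that $Q$ is a closed nonnegative form on the even functions in $L^2(\eta)$, and the min-max principle applies.

Let $0<\kappa<\kappa_\infty$, let $m$ be the last index with $\kappa_m<\kappa$, and put $a_j=1-\kappa_j/\kappa$. There are orthonormal eigenfunctions $h_0=1,h_1,\ldots,h_m$ with eigenvalues $\kappa_0,\ldots,\kappa_m$, and $Q(g)\ge\kappa\|g\|^2$ on their orthogonal complement. Therefore

$$\|g\|^2\le\frac{Q(g)}\kappa+\sum_{j=0}^ma_j\langle g,h_j\rangle^2,\qquad g\in\mathcal D_\eta .\tag{2.2}$$

Following the description of the essential spectrum by Persson (1960), we say that $\eta$ has property $P(\lambda,K,M)$ if

$$\lambda\int g^2\eta\le\int g'^2\eta+M\int_Kg^2\eta\qquad\text{for all }g\in\mathcal G .\tag{2.3}$$

By density and truncation, (2.3) extends to all even, locally absolutely continuous $g$ on $U_\eta$.

If $0<\lambda<I\kappa_\infty$, then $P(\lambda,K,M)$ holds for some integer $M$ and some finite union $K\subset U_\eta$ of compact intervals with rational endpoints. Indeed, apply (2.2) with $\kappa>\lambda/I$, use $|\langle g,h_j\rangle|\le\|g1_K\|+\|g\|\,\|h_j1_{K^c}\|$, and take $K$ large.

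**An entropy inequality.** Write $KL(p,q)=\int p\log(p/q)$. We shall use the following fact twice: in an inner product space,

$$|\langle x,e\rangle^2-\langle x,f\rangle^2|\le3\varepsilon\|x\|^2\qquad\text{if }\|e\|=1,\ \|e-f\|\le\varepsilon\le1 .\tag{2.4}$$

**LEMMA 2.1.** *Let $\eta_0\in H$ and $0<\kappa<\kappa_\infty(\eta_0)$, and let $m$ and $a_j$ be as in (2.2) for $\eta_0$. Let $\lambda\ge\kappa I_0$, let $K\subset U_0$ be compact, $M<\infty$ and $0<\varepsilon<1$. There exist $\delta>0$ and bounded functions $b,f_1,\ldots,f_m$ with compact support in $U_0$, satisfying $\|b-\beta_0\|_0<\varepsilon$ and $\|f_j\|_0<1+\varepsilon$, for which the following holds.*

*Suppose that $p,q\in H$ have property $P(\lambda,K,M)$ and are within uniform distance $\delta$ of $\eta_0$. Suppose also that $U_p\subset U_q$ and that $w=\tau_q-\tau_p$ has $\|w\|_p<\infty$. Then*

$$2(1-\varepsilon)KL(p,q)\le\frac{(1+\varepsilon)\|w\|_p^2-\langle w,b\rangle_p^2}{\kappa I_0}+\sum_{j=1}^ma_j\Big\{\int f_j(p-q)\Big\}^2 .\tag{2.5}$$

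**PROOF.** Put $\varepsilon'=\varepsilon/(4m+4)$. Choose $b$ and $f_j$, bounded and with compact support in $U_0$, such that $\|b-\beta_0\|_0\le\varepsilon'$ and $\|f_j-h_j\|_0\le\varepsilon'$.

Define $G(y)=\log y$ for $y\ge1$ and $G(y)=2(\sqrt y-1)$ for $0\le y\le1$. Then

$$2(y\log y-y+1)\le\max(y,1)\,G^2(y),\qquad|y-1|\le\max(y,1)\,|G(y)| .$$

For $y=e^x\ge1$, the first inequality reads $e^{-x}-1+x\le x^2/2$. For $y=z^2\le1$, the right side minus the left vanishes at $z=1$ and has $z$-derivative $-8(1-z+z\log z)\le0$. The second inequality is immediate.

Put $g=G(p/q)$ on $U_q$ and $\nu=\max(p,q)$. As a continuously differentiable function of $\sqrt p/\sqrt q$, the function $g$ is locally absolutely continuous on $U_q$, with $g'=\min(\sqrt{p/q},1)\,w$ a.e. Consequently

$$2KL(p,q)\le\int g^2\nu,\qquad|p-q|\le|g|\nu,\qquad\int g'^2\nu=\|w\|_p^2 .\tag{2.6}$$

If $\delta<\min_K\eta_0$, then $g$ is bounded on $K$. Applying (2.3) for $p$ to $g_+$ and for $q$ to $g_-$ shows that $\int g^2\nu<\infty$.

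Suppose that (2.5) fails for pairs $p_i,q_i$ that converge uniformly to $\eta_0$. By Scheffé's lemma they also converge in $L^1$. Necessarily $p_i\ne q_i$, so we may put

$$c_i^2=\int(g_i^2+g_i'^2)\nu_i\in(0,\infty),\qquad u_i=g_i/c_i .$$

On compact subsets of $U_0$, the ratios $p_i/\eta_0$ and $q_i/\eta_0$ tend to 1 uniformly. Along a subsequence, therefore, $u_i\to u$ locally uniformly on $U_0$, $u_i'\to u'$ weakly in $L^2$ on compact subsets of $U_0$, and

$$\int u_i^2\nu_i\to\alpha\ge\|u\|_0^2,\qquad\int u_i'^2\nu_i\to\alpha'\ge\|u'\|_0^2,\qquad\alpha+\alpha'=1 .$$

In particular $u\in\mathcal D_0$.

Let $v\in\mathcal G$ have support in $U_0$. Apply (2.3) for $p_i$ to $(u_i-v)_+$ and for $q_i$ to $(u_i-v)_-$, and add. The result is (2.3) for $u_i-v$, with a weight equal to $p_i$ where $u_i>v$ and to $q_i$ elsewhere. Off the support of $v$ this weight is $\nu_i$. On the support, its ratio to $\nu_i$ tends to 1 uniformly. In the limit,

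$$\lambda\{\alpha-\|u\|_0^2+\|u-v\|_0^2\}\le\alpha'-\|u'\|_0^2+\|u'-v'\|_0^2+M\|u-v\|_0^2 .$$

Letting $v\to u$ in $\mathcal D_0$, we obtain $\kappa I_0(\alpha-\|u\|_0^2)\le\alpha'-\|u'\|_0^2$. Together with (2.2) for $u$, this gives

$$\alpha\le\frac{\alpha'-\langle u',\beta_0\rangle_0^2}{\kappa I_0}+\sum_{j=0}^ma_j\langle u,h_j\rangle_0^2 .\tag{2.7}$$

Since $G'(1)=1$, we have $(p_i-q_i)/c_i\to u\eta_0$ locally uniformly on $U_0$. The convergence also holds in $L^1(\mathbb R)$, because for compact $L\subset U_0$, (2.6) yields

$$\int_{L^c}\frac{|p_i-q_i|}{c_i}\le\Big(\int_{L^c}\nu_i\Big)^{1/2}\to\Big(\int_{L^c}\eta_0\Big)^{1/2}.$$

Thus $\langle u,h_0\rangle_0=0$ and $c_i^{-1}\int f_j(p_i-q_i)\to\langle u,f_j\rangle_0$. Moreover $c_i^{-1}\langle w_i,b\rangle_{p_i}\to\langle u',b\rangle_0$. Dividing the negation of (2.5) by $c_i^2$ and using (2.6), we find

$$(1-\varepsilon)\alpha\ge\frac{(1+\varepsilon)\alpha'-\langle u',b\rangle_0^2}{\kappa I_0}+\sum_{j=1}^ma_j\langle u,f_j\rangle_0^2 .$$

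By (2.4) and (2.7), this implies $(\varepsilon-3m\varepsilon')\alpha+(\varepsilon-3\varepsilon')\alpha'/(\kappa I_0)\le0$, which contradicts $\alpha+\alpha'=1$. $\square$

**PROOF OF THEOREM 1.1.** We shall show that if $\mathcal H^s(Z_s)>0$, there is a prior on $Z_s$ for which $N$ observations carry less information about $\eta$ than its dimension requires.

*Step 1. Removing the curvature.* Put $e_n=d_n/n$. When $e_n(\eta)<\infty$, let $A_n=\langle J_n,\tau\rangle$, let $J_n^\perp=J_n-A_n\tau/I$, and put $r_n(\eta)=I\,E_\eta\|J_n^\perp\|^2$. By (1.3) and (1.4),

$$\sigma^2_\eta(A_n)+r_n\le e_n .$$

Take $g$ as in (1.8). For small $|t|$, identity (1.4) applies to the shape $\eta(1+tg)$ and reads

$$E_\eta\Big[\prod_{i=1}^n\{1+tg(X_i)\}\ \langle J_n,\tau+t(\tau g-g')\rangle\Big]=1 .$$

The coefficient of $t$ must vanish, so the covariance of $A_n$ and $\sum g(X_i)$ equals $-E_\eta\langle J_n,\tau g-g'\rangle$. Put $\gamma(g)=|\langle\tau,\tau g-g'\rangle|/I$. The Cauchy-Schwarz inequality and (1.3) give $\sqrt n\,\sigma_\eta(A_n)\ge\gamma(g)-C\sqrt{e_n}$, with $C$ independent of $n$. Hence

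$$r_n\le e_n-\gamma^2(g)/n+2C\gamma(g)\sqrt{e_n}/n .$$

If $d(\eta)<\infty$ and $n_0$ is large, then $\sum_{n_0}^N\sqrt{e_n}/n=O(\sqrt{\log N})$, again by Cauchy-Schwarz. Summing over $n$ and taking the supremum over $g$, we obtain

$$0\le\limsup_{N\to\infty}\frac1{\log N}\sum_{n=n_0}^Nr_n(\eta)\le d(\eta)-\gamma_\eta^2 .\tag{2.8}$$

*Step 2. Choosing a prior.* Let $\eta\in Z_s$. By (2.8), $\Lambda_\eta(s)>0$ and hence $\kappa_{\lceil s\rceil}>0$. As $\kappa\uparrow\kappa_{\lceil s\rceil}$, the quantity $\kappa s-\sum_{j\ge1}(\kappa-\kappa_j)_+$ tends to $\Lambda_\eta(s)$. There are therefore positive rationals $\kappa,\lambda,R$, integers $M$ and $n_0\ge2$, and a finite union $K$ of compact rational intervals, such that

$$\kappa<\kappa_\infty(\eta),\qquad \frac R\kappa+\sum_{j\ge1}\Big(1-\frac{\kappa_j(\eta)}\kappa\Big)_+<s,\tag{2.9}$$

$$\lambda\ge\kappa I_\eta,\qquad K\subset U_\eta,\qquad\eta\text{ has property }P(\lambda,K,M),\tag{2.10}$$

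$$\sum_{n=n_0}^Ne_n(\eta)\le M\log N,\qquad\sum_{n=n_0}^Nr_n(\eta)\le R\log N+M\qquad(N\ge n_0).\tag{2.11}$$

There are countably many choices of $(\kappa,\lambda,R,M,n_0,K)$. Fix one, and let $Z$ be the set of all $\eta\in H$ satisfying (2.9)-(2.11). It suffices to prove that $\mathcal H^s(Z)=0$.

Let $\rho_1(\eta,\zeta)$ be the distance between $\sqrt\eta$ and $\sqrt\zeta$ in the Sobolev space $W^{1,2}(\mathbb R)$. The space $(H,\rho_1)$ is complete and separable. Convergence in it implies uniform convergence of $\eta$ and convergence of $\tau_\eta\sqrt\eta$ in $L^2(\mathbb R)$. For this metric $\kappa_j$ is upper semicontinuous, as $V$ in (1.6) may be taken in $\mathcal G$. Property $P$ defines a closed set, and $e_n$ and $r_n$ are Borel functions by Fubini's theorem. Thus $Z$ is a Borel set. By the Lusin-Souslin theorem, the map $\eta\mapsto\sqrt\eta$ takes Borel sets of $(H,\rho_1)$ to Borel sets of $L^2(\mathbb R)$.

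We use Frostman's lemma in the following form (Howroyd (1995); see also Mattila (1995), chapter 8). A Borel set of positive $\mathcal H^s$ measure in a complete separable metric space carries a probability measure that gives mass at most $cr^s$ to every ball of radius $r$, for some $c<\infty$.

Suppose that $\mathcal H^s(Z)>0$, and take such a measure on $Z$ for the metric $\rho$. By separability there is an $\eta_0\in Z$ all of whose $\rho_1$-neighbourhoods have positive mass. Fix $\varepsilon\in(0,\frac12)$ and take $\delta,b,f_j$ from lemma 2.1. Put $\omega(x)=\arctan x$. Condition the measure on a $\rho_1$-neighbourhood of $\eta_0$ so small that, throughout it,

$$\sup|\eta-\eta_0|\le\delta,\qquad|I_\eta/I_0-1|\le\varepsilon,\qquad\|b-\beta_\eta\|_\eta\le\varepsilon,\qquad\|f_j\|_\eta\le1+\varepsilon,$$

$$|\eta-\eta_0|\le\varepsilon\eta\ \text{ on the support of }b,\qquad\int\omega'\eta\ge\tfrac12\int\omega'\eta_0 .$$

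Call the resulting prior $\Pi$. It still gives mass $O(r^s)$ to Hellinger balls of radius $r$. In steps 3 and 4, $C$ denotes constants that depend only on $\eta_0$ and $\kappa$, and in particular not on $\varepsilon$.

*Step 3. Estimating the score function itself.* Let $n\ge2n_0$ and $l=\lfloor n/2\rfloor$. Let $Y_1$ and $Y_2$ be the averages of $\omega'(X_i)$ and $\omega(X_i)J_l(X_i)$ over $l<i\le n$. Put $y=\int\omega'\eta=\langle\omega,\tau\rangle$. Since $J_l$ is independent of these observations, (1.3) gives

$$E_\eta(Y_1-y)^2+E_\eta(Y_2-y/I)^2\le C(n^{-1}+e_l).$$

Let $\hat I$ be the point of $[(1-\varepsilon)I_0,(1+\varepsilon)I_0]$ nearest to $Y_1/Y_2$, with $\hat I=I_0$ if $Y_2=0$. Distinguishing whether or not $Y_2\ge y/(2I)$, we see that $|\hat I-I|\le C(|Y_1-y|+|Y_2-y/I|)$.

Put $z=\hat IJ_n-\tau$. Its component orthogonal to $\tau$ is $z^\perp=\hat IJ_n^\perp$, and so

$$E_\eta\|z\|^2\le C(n^{-1}+e_l+e_n),\qquad E_\eta\|z^\perp\|^2\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,I_0\,r_n .\tag{2.12}$$

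*Step 4. Comparison with the predictive density.* Now let $\eta$ have distribution $\Pi$, and let $E$ denote expectation over both $\eta$ and the observations. Norms and inner products without a subscript refer to the random $\eta$. Put

$$q=q_n=E(\eta\mid X_1,\ldots,X_n).$$

By Fubini's theorem and Cauchy-Schwarz, $q'=E(\eta'\mid X_1,\ldots,X_n)$ and $I_q\le(1+\varepsilon)I_0$. Clearly $\sup|q-\eta_0|\le\delta$, and $q$ has property $P(\lambda,K,M)$ because (2.3) is linear in the density. Almost surely $\eta$ lies in the $\rho_1$-support of the posterior, and then $U_\eta\subset U_q$.

Write $z=v+w$, where $v=\hat IJ_n-\tau_q$ depends on the observations only, and $w=\tau_q-\tau_\eta$. We have $E\|w\|^2<\infty$, since $E\|\tau_q\|^2=EI_q$. For almost every $x$,

$$E\{w(x)\eta(x)\mid X_1,\ldots,X_n\}=\tau_q(x)q(x)+q'(x)=0 .$$

It follows that

$$E\|z\|^2=E\|v\|^2+E\|w\|^2,\qquad E\,\langle v,b\rangle_0\langle w,b\rangle=0 .$$

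Now $|\langle v,b\rangle-\langle v,b\rangle_0|\le\varepsilon\|v\|\,\|b\|$ and $\|b\|\le1+\varepsilon$. Therefore

$$E\langle z,b\rangle^2\le(1+3\varepsilon)E\|v\|^2+E\langle w,b\rangle^2+4\varepsilon E\|z\|^2 .$$

By (2.4), $\|z^\perp\|^2\ge\|z\|^2-\langle z,b\rangle^2-3\varepsilon\|z\|^2$. Combining these relations yields

$$E\{(1+\varepsilon)\|w\|^2-\langle w,b\rangle^2\}\le E\|z^\perp\|^2+10\varepsilon E\|z\|^2 .\tag{2.13}$$

Furthermore, $\int f_jq$ is the Bayes estimator of $\int f_j\eta$. Its Bayes risk is at most that of the sample mean of $f_j$, and hence at most $(1+\varepsilon)^2/n$. Lemma 2.1 with $p=\eta$, together with (2.12) and (2.13), now gives

$$2(1-\varepsilon)\,E\,KL(\eta,q_n)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\frac{Er_n}\kappa+\frac{(1+\varepsilon)^2}n\sum_{j=1}^ma_j+C\varepsilon\,E(n^{-1}+e_l+e_n).$$

For $n<2n_0$, the lemma shows that $E\,KL(\eta,q_n)$ is finite.

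The mutual information between $\eta$ and $(X_1,\ldots,X_N)$ is $W_N=\sum_{n=0}^{N-1}E\,KL(\eta,q_n)$. We sum the last inequality, using (2.11) and then (2.9) at $\eta_0$. If $\varepsilon$ was chosen small enough, the result is

$$\limsup_{N\to\infty}\frac{2W_N}{\log N}<s .\tag{2.14}$$

*Step 5. The contradiction.* Since $\rho^2\le KL$, there is for each $N$ an $n<N$ with $E\rho^2(\eta,q_n)\le W_N/N=O(N^{-1}\log N)$. The event

$$\{\rho(\eta,q_n)\le N^{-1/2}\log N\}$$

thus has probability $\pi_N\to1$. If $\eta$ and the observations were independent with the same marginals, its probability would be $\pi_N'=O\{(N^{-1/2}\log N)^s\}$. By the data processing inequality,

$$W_N\ge\pi_N\log(1/\pi_N')-\log2\ge\{s/2-o(1)\}\log N .$$

This contradicts (2.14). $\square$

**Estimators for a finite-dimensional family.** The remaining two proofs use the same construction. Let $\eta_0$ be regular, and now let $h=(h_1,\ldots,h_k)$ be any vector of linearly independent functions in $\mathcal G$. For $t\in\Theta=[-1,1]^k$, let $\eta_t$ be the density proportional to $\eta_0e^{t\cdot h}$. Its score function is $\tau_t=\tau_0-t\cdot h'$, and we use this formula for all $t\in\mathbb R^k$.

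Let $\Sigma_t$ be the covariance matrix of $h(X_1)$ under $\eta_t$. The map $t\mapsto E_th$ has positive definite derivative $\Sigma_t$ and is a diffeomorphism onto its image. Let $\phi$ be a smooth map with compact support that agrees with its inverse near the image of $\Theta$. Since $\phi$ is Lipschitz and $h$ is bounded,

$$|t-t'|\le C\rho(\eta_t,\eta_{t'}),\qquad t,t'\in\Theta .\tag{2.15}$$

For random variables, $O(N^{-a})$ will mean that every $L^p$ norm, $p<\infty$, is of this order as $N\to\infty$, uniformly in $t$. The symbol $o(N^{-a})$ is used in the same way. Write $\mathbb P_Nf=N^{-1}\sum f(X_i)$.

If $|\tau_t'|\le L$, then $\eta_t(x+y)\ge\eta_t(x)\exp\{-y\tau_t(x)-Ly^2/2\}$. Integration over $x$ gives $E_t\exp\{-y\tau_t(X_1)\}\le\exp(Ly^2/2)$, so all moments of $\tau_t(X_1)$ are bounded.

Let $\tilde\theta$ be the sample median. By positivity and the moment assumption, the distribution function $F_t$ of $\eta_t$ satisfies $4F_t(x)\{1-F_t(x)\}\le(1+x^2)^{-c}$ for some $c>0$. Chernoff's bound gives $P_t(|\tilde\theta|>x)\le2(1+x^2)^{-cN/2}$, and hence $\tilde\theta=O(N^{-1/2})$.

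Put $\hat t=\phi(\mathbb P_Nh(\cdot-\tilde\theta))$. Since $h'$ is odd, Taylor expansion shows that

$$\Delta=\hat t-t=\Sigma_t^{-1}(\mathbb P_Nh-E_th)+O(N^{-1}).\tag{2.16}$$

With $\Psi(\theta)=\mathbb P_N\tau_{\hat t}(\cdot-\theta)$ and $I_*=\frac12\min_\Theta I_t$, define the equivariant estimator

$$T_N=\tilde\theta+\frac{\Psi(\tilde\theta)}{\max\{-\Psi'(\tilde\theta),I_*\}} .$$

Because $\tau_t''$ is odd and $\tau_t'''$ is bounded, the supremum of $|\Psi''(\theta)|$ over $|\theta|\le|\tilde\theta|$ is $O(N^{-1/2})$. Therefore

$$\Psi(\tilde\theta)-\tilde\theta\Psi'(\tilde\theta)=\mathbb P_N\tau_t-\Delta\cdot\mathbb P_Nh'+O(N^{-3/2}),$$

$$-\Psi'(\tilde\theta)=\mathbb P_N\tau_t'-\Delta\cdot E_th''+O(N^{-1}).$$

Here $E_t\tau_t'=I_t$ and $E_th''=\langle h',\tau_t\rangle_t$. The probability that $-\Psi'(\tilde\theta)<I_*$ decreases faster than any power of $N$. With $S_N=\mathbb P_N\tau_t/I_t$ and $\psi_j=h_j'-\langle h_j',\tau_t\rangle_t\,\tau_t/I_t$, we arrive at

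$$T_N-S_N=-\frac1{I_t}\sum_{j=1}^k\Delta_j\,\mathbb P_N\psi_j-\frac1{I_t^2}(\mathbb P_N\tau_t'-I_t)\,\mathbb P_N\tau_t+O(N^{-3/2}).\tag{2.17}$$

The only property of $\hat t$ used in deriving (2.17) is $\Delta=O(N^{-1/2})$.

By (1.4), $S_N$ and $T_N-S_N$ are uncorrelated, so $d_N=N^2I_t\,\sigma_t^2(T_N-S_N)$. For centred even functions $f,\tilde f$ and odd functions $g,\tilde g$ with bounded fourth moments, $\mathbb P_Nf\,\mathbb P_Ng$ has mean zero, and

$$N^2E_t(\mathbb P_Nf\ \mathbb P_Ng\ \mathbb P_N\tilde f\ \mathbb P_N\tilde g)=\langle f,\tilde f\rangle_t\langle g,\tilde g\rangle_t+O(N^{-1}).$$

Insert (2.16) in (2.17) and use $\langle\psi_j,\tau_t\rangle_t=0$. It follows that, uniformly on $\Theta$,

$$d_N(\eta_t)\to\gamma_t^2+B_k(t),\qquad\text{where}\quad B_r(t)=\frac1{I_t}\sum_{i,j\le r}(\Sigma_t^{-1})_{ij}\langle\psi_i,\psi_j\rangle_t .\tag{2.18}$$

**PROOF OF THEOREM 1.2.** Let $\delta\downarrow0$. Uniformly for $\eta\in H_\delta(\eta_0)$ and $g\in\mathcal D_\eta=\mathcal D_0$, we have

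$$\|g\|_\eta^2=(1+o(1))\|g\|_0^2,\qquad|Q_\eta(g)-Q_0(g)|\le o(1)\|g'\|_0^2 .$$

By (2.1) and (1.6), $\kappa_j(\eta)\to\kappa_j(\eta_0)$ for each $j$. Also $\liminf\gamma_\eta\ge\gamma_0$, as one sees by recentring and rescaling a fixed $g$ in (1.8). By theorem 1.1, every set $A$ with $\mathcal H^s(A)>0$ contains a point outside $Z_s$. The left side of (1.10) is therefore at least the right side.

For the converse, put $k=\lceil s\rceil$ and $\xi=s-k+1\in(0,1]$, and fix $\varepsilon>0$. The spectral theorem provides orthonormal $h_1,\ldots,h_k\in\mathcal D_0$, orthogonal to 1, with $Q_0(h_j)<\kappa_j(\eta_0)+\varepsilon/k$. Approximate them in $\mathcal G$ and orthonormalize with respect to covariance. We obtain $h_j\in\mathcal G$ that satisfy the same inequalities and for which $\Sigma_0$ is the identity. The functions $\gamma_t^2$ and $B_r(t)$ are continuous in $t$, and $B_r(0)=\sum_{j\le r}Q_0(h_j)$.

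If $s=k$, take $A=\{\eta_t:t\in[0,c]^k\}$ with $c$ small. Then $A\subset H_\delta(\eta_0)$, and $\mathcal H^k(A)>0$ by (2.15). By (2.18), $\lim d_N\le\gamma_0^2+\Lambda_0(k)+2\varepsilon$ on $A$. This proves both assertions for integer $s$.

If $\xi<1$, divide the positive integers into consecutive blocks of lengths $1,2,3,\ldots$. Call the first $\lceil\xi i\rceil$ positions of block $i$ free. Let $\Gamma\subset[0,1]$ be the set of numbers having a binary expansion that vanishes at all other positions.

At least $\xi l$ of the first $l$ positions are free. Choosing the free digits by coin tossing therefore gives mass at most $3\cdot2^{-\xi l}$ to any interval of length $2^{-l}$, and positive mass to every $[0,c]$. Take the product of this measure with Lebesgue measure in the other coordinates. By the mass distribution principle and (2.15), the set

$$A=\{\eta_t:\ t\in[0,c]^k,\ t_k\in\Gamma\}$$

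has $\mathcal H^s(A)>0$.

Let $l_i$ be the last free position of block $i$, and $L_i$ its last position. Call $N$ quiet if

$$l_i+\sqrt i\le\tfrac12\log_2N\le L_i-\sqrt i\qquad\text{for some }i .$$

The quiet integers have logarithmic density $1-\xi$. For quiet $N$, round $\hat t_k$ to the nearest multiple of $2^{-l_i}$ before computing $T_N$.

The true $t_k$ is within $2^{-L_i}=o(N^{-1/2})$ of such a multiple, while $\sqrt N\,2^{-l_i}\to\infty$. The error after rounding is thus at most $2^{-L_i}$ with probability tending to one, and it is always at most $2|\Delta_k|+2^{-L_i}$. Hence it is $o(N^{-1/2})$ in every $L^p$. For quiet $N$, the term $j=k$ in (2.17) is then $o(N^{-1})$, and $B_{k-1}$ replaces $B_k$ in (2.18). On $A$ we get

$$d(\eta_t)=\gamma_t^2+\xi B_k(t)+(1-\xi)B_{k-1}(t).$$

For small $c$, we have $A\subset H_\delta(\eta_0)$ and this is at most $\gamma_0^2+\Lambda_0(s)+2\varepsilon$. $\square$

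**PROOF OF THEOREM 1.3.** We choose $h_1,h_2,\ldots\in\mathcal G$ inductively. Since $\kappa_{j+1}(\eta_0)=0$, there is a subspace of $\mathcal G$ of dimension $j+2$ on which $Q_0(g)\le2^{-j}\varepsilon\|g\|_0^2$. It contains a unit vector $h_j$ that is orthogonal to $1,h_1,\ldots,h_{j-1}$ and satisfies $\langle h_j',\tau_0\rangle_0=0$. Thus $\|h_j'\|_0^2\le2^{-j}\varepsilon I_0$.

Let $\eta_t$ be proportional to $\eta_0\exp(\sum t_jh_j)$ for $0\le t_j\le b_j$. Choose $b_j\in(0,1]$ with $\sum b_j\sup(|h_j|+|h_j'|+|h_j''|+|h_j'''|)$ so small that, for all these $t$,

$$\eta_t\in H_\delta(\eta_0),\qquad\tfrac12\le\eta_t/\eta_0\le2,\qquad I_t\ge\tfrac12I_0,\qquad\gamma_t^2\le\gamma_0^2+\varepsilon .$$

Write $t^{(k)}=(t_1,\ldots,t_k,0,\ldots)$. In the $k$-parameter family, the eigenvalues of $\Sigma_t$ are at least $\frac12$, and $\|\psi_j\|_t^2/I_t\le4\cdot2^{-j}\varepsilon$. Hence $B_k\le8\varepsilon$, whatever $k$ is.

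By (2.18), there are $N_1<N_2<\cdots$ such that the estimator for the $k$-parameter family satisfies

$$d_N(\eta_{t^{(k)}})\le\gamma_0^2+10\varepsilon\qquad\text{for all }t\text{ and all }N\ge N_k .$$

Use this estimator when $N_k\le N<N_{k+1}$.

Finally, choose $c_j\in(0,b_j]$ decreasing so rapidly that, for all $k$ and all $t\in\prod[0,c_j]$, both $\eta_t/\eta_{t^{(k)}}$ and $I_t/I_{t^{(k)}}$ are at most $1+N_{k+1}^{-3}$. For $N<N_{k+1}$, passing from $t^{(k)}$ to $t$ multiplies $NI\sigma^2(T_N)$ by at most $(1+N^{-3})^{N+1}$. It therefore increases $d_N$ by at most $O(N^{-1})$, uniformly in $t$.

The map $t\mapsto\eta_t$ is continuous and injective on the compact set $\prod[0,c_j]$, so its image $A$ is a Hilbert cube. Replacing $\varepsilon$ by $\varepsilon/10$ completes the proof. $\square$

## 3. NORMAL, LOGISTIC AND HEAVY-TAILED SHAPES.

For the standard normal density, $\tau(x)=x$, $I=1$ and $\gamma=0$. Expand an even function $g$ in the normalized Hermite polynomials of degrees $2j$, with coefficients $c_j$. Then $\|g'\|^2=\sum2jc_j^2$ and $\langle g',\tau\rangle^2=2c_1^2$. Hence $\kappa_1=0$ and $\kappa_j=2j$ for $j\ge2$, so that

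$$\gamma^2+\Lambda(k)=(k-1)(k+2),\qquad k=1,2,\ldots\tag{3.1}$$

The first dimension is free, since the sample mean is efficient for every normal scale. Two, three and four dimensions cost 4, 10 and 18 observations.

A global bound of the same order holds for strongly log-concave shapes. Fix $c>0$, and consider the positive $\eta\in H$ for which $\log\eta(x)+cI_\eta x^2/2$ is concave. The increasing map that carries the centred normal law of variance $1/(cI_\eta)$ to $\eta$ is odd and 1-Lipschitz (Caffarelli (2000)). Composing with this map, as in Milman (2018), shows that the min-max value of index $j$ of $\|g'\|_\eta^2$ on even functions is at least $2jcI_\eta$. The constraint $\langle g',\tau\rangle=0$ removes at most one dimension, so $\kappa_j\ge2c(j-1)$ and $\Lambda(s)\ge c(s-1)^2$ for $s\ge1$. By theorem 1.1, for any equivariant estimators and any $D<\infty$, the shapes in this class with $d(\eta)\le D$ form a set of Hausdorff dimension at most

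$$1+\sqrt{D/c}.\tag{3.2}$$

Every log-concave density satisfies a Poincaré inequality (Bobkov (1999)). Any three-dimensional subspace of $\mathcal D_\eta$ contains a nonzero $g$ with $\langle g,1\rangle=\langle g',\tau\rangle=0$, so such a shape has $\kappa_2>0$. By (1.11), the log-concave shapes in $H$ at which given equivariant estimators have bounded deficiency form a countable union of sets of finite Hausdorff dimension.

For the logistic density, $\tau(x)=\tanh(x/2)$, $I=\frac13$ and $\gamma^2=\frac15$. Under the map $g\mapsto g\sqrt\eta$, the form $\|g'\|^2$ corresponds to the Pöschl-Teller operator

$$-\frac{d^2}{dx^2}+\frac14-\frac1{2\cosh^2(x/2)} .$$

Its spectrum on even functions consists of the simple eigenvalue 0 and the half-line $[\frac14,\infty)$. The three-dimensional argument just given shows that $\kappa_2\ge\frac34$, and $Q(g)\le3\|g'\|^2$ shows that $\kappa_\infty\le\frac34$. Also $\kappa_1=0$, because $Q(\log\eta)=0$. Thus

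$$\gamma^2+\Lambda(s)=\tfrac15+\tfrac34(s-1)_+ .\tag{3.3}$$

Finally, let $\eta$ be regular with $\tau(x)\to0$ as $x\to\infty$, as is the case for every Student density. Take a nonzero smooth $\chi$ with support in $(1,2)$, and put $g_i(x)=\eta^{-1/2}(x)\chi(2^{-i}|x|)$. These functions have disjoint supports, and $\|g_i'\|/\|g_i\|\to0$. Hence $\kappa_\infty=0$ and theorem 1.3 applies. For the Cauchy density $\gamma^2=\frac52$, so by (2.8) at least two and a half observations are lost even if the shape is known. An arbitrarily small further loss suffices to adapt to an infinite-dimensional cube of shapes that contains it.
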